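\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Exp}{\mathrm{Exp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Exact Private Summation on a Ring against Coalitions with Bounded Side Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the summation of secrets over an asynchronous directed ring. The two neighbors of a node can always recover its secret from an exact summation protocol by pooling their views. We show that this obstacle disappears when pooling is limited. Our adversary corrupts up to $n-2$ of the $n$ nodes in advance, controls every link, and may use the protocol's own messages for covert signaling. However, its parts that are separated by honest nodes never exchange more than $B$ bits outside the protocol, for a known $B$. We give an exact summation protocol, free of computational assumptions, in which each part learns essentially nothing beyond the sum. The adversary can force an abort. The cost is polynomial when a constant fraction of the nodes is honest, and its dependence on $B$ is optimal up to logarithmic factors. With an honest majority, every function can be computed securely with abort. This raises the coalition size tolerated by almost fair leader election on such rings from $\Theta(\sqrt n)$ to the optimal $\lceil n/2\rceil-1$. On undirected networks with a global clock, and without regard to cost, the only obstacles to privacy are vertex cuts that are themselves connected.
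\end{abstract}

\section{Introduction}

Adding secrets around a ring is a basic tool of privacy--preserving data mining \cite{clifton,grigoriev}. Liu et al.\ \cite{liu} stated three principles for it: a node talks only to its successor, no secret is disclosed, and every node obtains the sum. They also sought to avoid encryption schemes and a global clock. These goals are normally out of reach against even two colluding nodes, because the two neighbors of a node together see all of its traffic. Accordingly, the differential privacy guarantee of \cite{liu} weakens as the iteration proceeds. Other work assumes that the coalition is not a vertex cut \cite{ddwy,gupta}, or gives up on some honest nodes \cite{garay}.

The attack by two neighbors, however, lets them talk to each other freely, which is what the first principle forbids. We ask what is possible when that principle binds the colluders too, up to a bounded side channel. The difficulty is that the ring must carry information between honest nodes, and therefore also carries it between corrupt ones. The protocols of \cite{clifton,liu} are in fact broken by two deviating nodes with no side channel at all (Example 1).

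Adversaries with separated parts have been studied before. Collusion--free protocols suppress covert signaling by means of physical envelopes or a mediator, together with cryptography \cite{lms,asv}, and \cite{canetti} gives general definitions. Bounded communication between parts underlies \cite{dp,dnw}, and \cite{goyal} treats message transmission through relays that tamper independently. Closest to our setting is fair leader election on an asynchronous directed ring \cite{adh}, where the leader is a sum of random secrets and the coalition communicates only through the ring. Yifrach and Mansour \cite{ym} asked for the largest coalition that can be tolerated. Their protocol tolerates $\Theta(\sqrt n)$ nodes, the best bound we know of, while $\lceil n/2\rceil$ is impossible.

Our contributions concern static adversaries whose separated parts exchange at most $B$ bits outside the protocol. Privacy is statistical and holds for the view of each part, and aborts are allowed.
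\begin{enumerate}[(i)]
\item An asynchronous directed ring can emulate a complete network with private channels and broadcast, against any $k\le n-2$ corrupt nodes. In particular, it can compute exact sums privately. The cost is polynomial if $n-k=\Omega(n)$.
\item For $k<n/2$, every function can be computed securely with abort, and a leader can be elected with exponentially small bias. This closes the gap in \cite{ym}.
\item Every link must carry more than $B$ bits, and our traffic is nearly linear in $B$.
\item An undirected network with a clock admits private summation against $k\ge1$ corrupt nodes if and only if no connected set of at most $k$ nodes is a vertex cut. Here we have no polynomial bound on the cost.
\end{enumerate}
Section \ref{sec:def} defines the problem and Section \ref{sec:protocol} describes the protocol. Section \ref{sec:main} states the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:end} concludes. Proofs are in the appendices.

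\noindent{\bf Notations.} Logarithms are binary. We identify $\GF(2^t)$ linearly with $\{0,1\}^t$. Two random variables are $\epsilon$--close if their total variation distance is at most $\epsilon$. The symbol $\bot$ means that a node gives no output.

\section{Problem Definition}\label{sec:def}

\subsection{Network}

There are $n\ge3$ nodes. Node $i$ can send only to node $i+1$, and node $n$ only to node $1$. There are no clocks and no keys shared in advance. A node acts only when a message is delivered to it. It may then use private coins, send messages, give an output, or \emph{halt}, that is, stop forever without output. The run is started by a dummy message to node $1$.

\subsection{Confined Adversaries}

Before the run, the adversary corrupts a set $C$ of at most $k\le n-2$ nodes. The remaining set $H$ is honest. Between each honest node and the next honest node sits an \emph{agent}, which controls all nodes and links in that gap. There is an agent even if the gap is a single link, so every link is tapped. An agent immediately receives whatever the honest node before it sends, and it alone decides what is delivered to the honest node after it. The agents are computationally unbounded, know the corrupt inputs, and share an unlimited random string.

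A run proceeds in steps. In each step, every agent offers one of four actions: deliver a message to its still active honest successor, post a $0$, post a $1$, or wait. If all wait, the run ends. Otherwise a scheduler selects one of the agents that do not wait, and its action is executed. The types of the offers, the selection, and whether the recipient halted are appended to a public \emph{record}. The scheduler sees the shared string, the record and the types of the current offers. The \emph{view} of an agent, on which its actions depend, consists of the shared string, the record, and the messages it has received.

\begin{definition}
The adversary is $B$--confined if at most $B$ bits are posted in every run.
\end{definition}

Thus the order of all events is public for free. Any other exchange between agents outside the protocol, including one after the nodes have finished, counts toward $B$. Signaling through the protocol's messages is unrestricted.

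\subsection{Emulation of a Complete Network}

Let $\Pi$ be a synchronous protocol for $n$ nodes with pairwise private channels and a broadcast channel. We assume that its messages and outputs have fixed lengths, with total at most $\ell$. An adversary for $\Pi$ is a single unbounded entity that controls $C$ and may speak last in every round.

\begin{definition}\label{def:emul}
A protocol $(k,B,\epsilon)$--emulates $\Pi$ if the following hold.
\begin{enumerate}[(i)]
\item {\rm[Utility]} If nobody deviates, its outputs are distributed exactly as those of $\Pi$.
\item {\rm[Security]} For every $B$--confined adversary with $|C|\le k$ and every agent $A$, there is an adversary for $\Pi$ that corrupts $C$ and produces a value $V$ and a set $O\subseteq H$ with the following property. For all inputs, the view of $A$ together with the honest outputs is $\epsilon$--close to $V$ together with the honest outputs of $\Pi$, where those outside $O$ are replaced by $\bot$.
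\end{enumerate}
\end{definition}

Aborts must be allowed, since any agent can stop the ring.

\section{Achievements with a Circulating Token}\label{sec:protocol}

\noindent{\bf Laps.} One message circles the ring $R$ times. A node \emph{completes lap $r$} when it sends its $r$--th message, in response to its $r$--th delivery. A message consists of a payload and a header with $n$ slots of $a$ bits. In each lap, node $i$ writes a fresh uniform string, called a nonce, into slot $i$ and copies the other slots. From lap $2$ on, it first checks that slot $i$ holds its previous nonce, and halts otherwise. It also halts on a message of the wrong length.

A payload sent in lap $r$ is used by the successor in lap $r+1$. Payloads are empty unless specified. An \emph{epoch} consists of $n+1$ laps, numbered $0,\dots,n$. There are two kinds.

\noindent{\bf Transfer of a string from $i$ to $j$.} The node at distance $t$ from $i$ on the path to $j$ takes its \emph{copy} of the string in lap $t$ and, unless it is $j$, sends it on. The copy of $i$ is the original.

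\noindent{\bf Test.} Each node holds a bit. A node holding $0$ sends $b$ zeros in laps $0,\dots,n-1$. A node holding $1$ sends a fresh $b$--bit nonce in lap $0$ and forwards payloads in laps $1,\dots,n-1$. In lap $n$ it halts unless its nonce has come back.

A node \emph{announces} a bit by transferring it all the way to its predecessor, after which the nodes run a test on their copies. Longer values are announced bit by bit.

\noindent{\bf Blocks.} Put node $i$ in block $\beta(i)=\lceil i/(n-k-1)\rceil$. There are
$$m=\Big\lceil\frac{n}{n-k-1}\Big\rceil$$
blocks, and $H$ meets at least two of them. Let $\F=\GF(2^f)$ and $d=\lceil\ell/f\rceil$. A string $Z$, cut into $f$--bit coefficients, is also read as a polynomial $Z(\cdot)$ over $\F$. A \emph{key} $K$ has $\kappa=\binom n2(d+1)f$ bits. It consists of one \emph{piece} $K^e$, a polynomial over $\F$ of degree at most $d$, for each pair $e$ of nodes.

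\medskip
\hrule\smallskip
\noindent{\bf CRP} Confined--Ring Protocol for $\Pi$
\smallskip\hrule\smallskip
\begin{enumerate}[1:]
\item For $i=n,n-1,\dots,1$ in this order, and each $j$ outside the block of $i$, node $i$ transfers a fresh uniform string $Z_{ij}$ to $j$. Its length is $L_{\beta(i)}$ if $i<j$, and $DL_{\beta(j)}$ if $i>j$.
\item Each node $u$ announces a uniform $\alpha_u\in\F$. Then each $i$ announces $Z_{ij}(\alpha_u)$ for all $j,u$. In the last lap of this stage, a node halts if one of its copies contradicts these values.
\item For $v<w$ in different blocks, read $Z_{vw}$ as a point $X\in\GF(2^{L_{\beta(v)}})$, and $Z_{wv}$ as a polynomial $Y$ of degree less than $D$ over that field. Nodes $v$ and $w$ each compute, from their own copies,
$$K_{vw}=K_{wv}=\text{the first $\kappa$ bits of }Y(X).$$
Then treat each pair $e=\{i,j\}$ with $i<j$. If $i,j$ lie in different blocks, both set $Q_e=K^e_{ij}$. Otherwise every $u$ outside their block announces $c_u=K^e_{iu}+K^e_{ju}$. Node $i$ sets $Q_e=\sum_uK^e_{iu}$, and node $j$ computes its version $Q'_e=\sum_u(c_u+K^e_{ju})$. Node $i$ announces a uniform $\gamma_e\in\F$ and then $Q_e(\gamma_e)$. In the last lap of that announcement, $j$ halts if $Q'_e(\gamma_e)$ differs. The \emph{pad} of $e$ consists of the nonconstant coefficients of $Q_e$.
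\item Run $\Pi$ round by round. Broadcasts are announced. A private message is added to unused bits of the pad of its two endpoints, and the result is announced.
\item After one more lap, each node gives its output from $\Pi$.
\end{enumerate}
\smallskip\hrule
\medskip

The number of laps depends only on $n,k,f$ and $\Pi$, and $R=O(n^4(\ell+f))$. For a security parameter $\lambda$, set
\begin{gather*}
\eta=2^{-\lambda-3},\quad D=4n^2,\quad P=4n(nR+B+1),\\
a=P+\lceil\log(n^2R/\eta)\rceil,\quad b=2(n+1)na+a,\\
S=P+R(na+b)+2nf+\ell+1,\\
L=4(2S+n^2\kappa+n+\lambda+3),\quad L_t=D^{t-1}L.
\end{gather*}
Finally, $f$ is the least integer with $2^f\ge D^mL/\eta$. It exists because $L$ grows polynomially in $f$.

The two strings behind $K_{vw}$ travel along complementary arcs, so no agent sees both. Tampering with a string in transit is caught in Stage 2, before any input is used. What remains is that a corrupt node can hide what it has seen inside its own strings. The reverse order of Stage 1 limits this. Every node that relays $X$ has already sent its own strings, and the nodes that speak after relaying $Y$ have strings much shorter than $Y$.

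\begin{remark}
Random values that must return around the ring are used in \cite{ym} to keep nodes within $O(k)$ steps of each other. Our header checks every node in every lap and gives exact lockstep. The test uses the asymmetry behind integrity codes \cite{capkun}: a signal can be changed in only one direction. Extracting a secret from two separated strings is the idea of \cite{dp,ddv}. The new ingredient is a schedule under which all keys survive the covert channels opened by the creation of the other keys.
\end{remark}

\section{Main Results}\label{sec:main}

\subsection{Utility and Emulation}

\begin{theorem}\label{thm:main}
For all $k\le n-2$, $B\ge0$, $\lambda\ge1$ and $\Pi$, CRP $(k,B,2^{-\lambda})$--emulates $\Pi$. Each link carries at most
$$(4n^2)^m\,(B+1)\,\mathrm{poly}\big(n,\ell,\lambda,\log(B+2)\big)$$
bits.
\end{theorem}

Theorem \ref{thm:main} is proved in Appendix A. We have $m=O(1)$ if $n-k=\Omega(n)$, and $m\le3$ if $k<n/2$. Apart from running $\Pi$, local computation is polynomial in the traffic. The proof uses the following lemma, which charges only $1/D$ for each bit sent by the holder of the polynomial.

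\begin{lemma}\label{lem:ext}
Let $D\le2^\Lambda$ be even. Bob holds a uniform $X\in\GF(2^\Lambda)$, and Alice holds an independent uniform polynomial $Y$ of degree less than $D$ over this field. Suppose that $\Phi(X,Y)\in\{0,1\}$ is determined by the transcript of a deterministic protocol in which Bob sends at most $S$ bits and Alice at most $M$ bits. Then every nontrivial additive character $\chi$ satisfies
$$\big|\E[\Phi(X,Y)\chi(Y(X))]\big|\le2^{S+M/D}\sqrt{D/2^\Lambda}.$$
\end{lemma}

The proof, in Appendix B, is the moment argument of Raz \cite{raz}, applied to the asymmetric polynomial evaluation problem of Miltersen \cite{miltersen}.

\subsection{Privacy Analysis}

Let node $i$ hold a secret $s_i\in\Z_q$. Bounded fixed--point numbers are covered by taking $q$ large.

\begin{theorem}\label{thm:sum}
For all $k\le n-2$, $B$ and $\lambda$ there is a ring protocol, with the cost of Theorem \ref{thm:main} for $\ell=O(n^2\log q)$, such that:
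\begin{enumerate}[(i)]
\item if nobody deviates, every node outputs $\sum_is_i$;
\item for every $B$--confined adversary with $|C|\le k$ and every agent, the views under two assignments of honest secrets with the same sum are $2^{-\lambda}$--close.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. In this model the three principles of \cite{liu} therefore hold together, with no noise and no clock, even if all links are tapped and only two nodes are honest.

\subsection{Accuracy Analysis}

Theorem \ref{thm:sum} does not stop a coalition from choosing the result. An honest majority does.

\begin{theorem}\label{thm:mpc}
Let $k<n/2$ and let $g$ be a possibly randomized circuit on the nodes' inputs. There is a ring protocol for $g$, of cost polynomial in $n,B,\lambda$ and the size of $g$, with the following property. For every $B$--confined adversary with $|C|\le k$ and every agent, the agent's view and the honest outputs are jointly $2^{-\lambda}$--close to those of an ideal execution. In the ideal execution, a simulator submits inputs for $C$ to a trusted party, learns the value of $g$, chooses which honest nodes receive it, and produces the view.
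\end{theorem}

For example, let $g$ be an $(\epsilon,\delta)$--differentially private noisy sum. Then each agent's view is $(\epsilon,\delta+(1+e^\epsilon)2^{-\lambda})$--differentially private in each honest secret, with only the noise that a trusted curator would add.

\begin{theorem}\label{thm:leader}
Consider an asynchronous directed ring whose nodes know the set $\{1,\dots,n\}$ of identifiers, but not necessarily their cyclic order. For every $\lambda$ there is a protocol of cost $\mathrm{poly}(n,\lambda)$ that elects a uniform leader if nobody deviates. For every coalition of fewer than $n/2$ nodes that communicates only through the ring, and every $j$, the probability that all honest nodes output $j$ is at most $1/n+2^{-\lambda}$.
\end{theorem}

Both theorems are proved in Appendix C. In the terms of \cite[Lemma 2.4]{ym}, the protocol is $n2^{-\lambda}$--$k$--resilient for every $k<n/2$. No protocol is resilient to $\lceil n/2\rceil$ nodes \cite{adh,ym}. Allowing a small bias does not change this: by Kitaev's bound for two--party coin tossing (see \cite{abdr}), one half of the ring can force any given leader with probability at least $n^{-1/2}$.

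\subsection{Traffic and Side Channel Tradeoff}

\begin{theorem}\label{thm:lower}
Suppose that in a ring protocol without deviations each node outputs the sum with probability at least $1-\delta$. Suppose also that the messages on some link, encoded in a prefix--free way, always total at most $B$ bits. Then there is a $B$--confined adversary, which corrupts no node and alters no message, such that one agent's views under two secret vectors with the same sum are at distance at least $1-2\sqrt\delta$.
\end{theorem}

The proof is in Appendix D. Some bound on the side channel is thus necessary. For fixed $n,q,\lambda$, the traffic in Theorem \ref{thm:sum} is optimal in $B$ up to polylogarithmic factors.

\subsection{General Networks}

Let $G$ be a connected undirected graph with a global clock. There is one agent for each connected component of $G[C]$, controlling its nodes and all their links, and one for each link between honest nodes. In each round the honest nodes send first. The agents then post in steps as before until all wait, and finally deliver. The record also shows who halted in each round.

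\begin{theorem}\label{thm:graph}
Let $1\le k\le n-2$.
\begin{enumerate}[(i)]
\item If no connected set of at most $k$ nodes is a vertex cut of $G$, then for all $\Pi,B,\lambda$ some protocol on $G$ $(k,B,2^{-\lambda})$--emulates $\Pi$.
\item Otherwise, for every summation protocol with error probability at most $\delta$, there is a $0$--confined adversary with $|C|\le k$ that does not deviate, such that one agent's views under two assignments of honest secrets with the same sum are at distance at least $1-2\sqrt\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix E. Against confined adversaries, the size of the smallest connected vertex cut takes the place of vertex connectivity. A cycle has no such cut.

\subsection{Node Join and Leave}

For a fixed number $T$ of sessions, take $\Pi$ to be $T$ successive summations, and let a node contribute zero while it is not a member. By Theorem \ref{thm:main}, an agent learns nothing about secrets or membership beyond the $T$ sums, up to the error $2^{-\lambda}$. This requires absent members to keep running the protocol. Physical departures, which \cite{liu} allows, are not covered, since the departure of an honest node merges two agents. Likewise, any later traffic on the ring must be counted in $B$.

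\section{Examples}\label{sec:ex}

\noindent{\bf Example 1.} In the protocol of \cite{liu}, node $i$ starts from $x_i(0)=s_i$, sends $z_i(t)=x_i(t)-\nu_i(t)$, and sets $x_i(t+1)=\nu_i(t)+z_{i-1}(t)$, where the noise $\nu_i(t)$ has vanishing variance. If its predecessor always sends $0$, its successor computes
$$z_i(0)+\dots+z_i(t)=s_i-\nu_i(t)$$
and recovers $s_i$ in the limit. Similarly, in the token protocol of \cite{clifton}, resetting the token to $0$ before a node other than the initiator reveals its secret to the next node. Neither attack uses a side channel.

\medskip
\noindent{\bf Example 2.} For $n=6$ and $k=2$, the blocks are $\{1,2,3\}$ and $\{4,5,6\}$. For the key $K_{25}$, the point $X$ passes nodes $3,4$ and the polynomial $Y$ passes nodes $6,1$. Of these four, only node $1$ has strings left to send after relaying. They total $3L$ bits, whereas $Y$ has $144L$ bits. A key linear in $X$ would fail here, because $L$ bits would suffice for node $1$ to tell node $3$ how to compute one of its bits.

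\section{Conclusions}\label{sec:end}

When the separated parts of an adversary have a bounded side channel, a clockless directed ring is as capable as a complete private network, apart from aborts. This gives exact private summation against up to $n-2$ corrupt nodes, and the optimal coalition size for almost fair leader election. Our polynomials have high degree, and we have not tried to reduce them. It remains open whether polynomial cost is possible when $n-k=o(n)$, and whether Theorem \ref{thm:graph} holds without a clock.

\appendices

\section*{Appendix A. Proof of Theorem \ref{thm:main}}

If nobody deviates, all nonces return, all copies agree and $Q'_e=Q_e$, so $\Pi$ is executed faithfully. A link carries at most $S+n^2D^{m-1}L\le D^mL$ bits. Moreover $L\le(B+1)\,\mathrm{poly}(n,\ell,\lambda,f)$, and hence $f=O(\lambda+m\log n+\log(\ell(B+2)))$. This gives the cost.

For security, fix the adversary, an agent $A$ and the inputs. ``Coins'' includes the shared string of the agents. A run has at most $nR+B$ steps, each described by one of fewer than $2^{4n}$ symbols. So there are at most $2^P$ records, counting unfinished ones. By induction on the steps we have the following fact.

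\smallskip
\noindent\emph{Locality.} For honest $w\ne v$, the history of all agents and nodes strictly after $w$ and before $v$ is determined by their inputs and coins, the record, and the messages sent by $w$.
\smallskip

Call a pair of honest nodes in different blocks \emph{good}. Let $K\in\{0,1\}^N$, with $N\le n^2\kappa$, list the keys of all good pairs, computed from the original strings. For $\xi\in\{0,1\}^N$, let $\Exp(\xi)$ be the run in which both members of each good pair use the corresponding entry of $\xi$ as their key. Everything else is unchanged.

\subsection*{Step 1: Four unlikely events}

Consider the following events. The last three are counted only if they occur before $E_1$.
\begin{itemize}
\item[$E_1$:] An honest node completes lap $r+1$ before some honest node has completed lap $r$.
\item[$E_2$:] An honest node holding $1$ passes a test in which some honest node holds $0$.
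\item[$E_3$:] For the least honest $u$, two honest copies of some $Z_{ij}$ differ, but for every $Z_{ij}$ all honest copies have the same value at $\alpha_u$.
\item[$E_4$:] For an honest pair $e$ within a block, $Q'_e-Q_e$ is nonzero and vanishes at $\gamma_e$.
\end{itemize}
We claim that each has probability at most $\eta$, in the real run and in every $\Exp(\xi)$.

For $E_1$, fix honest $v\ne w$, a lap $r$, and all coins except the header nonce of $v$ in lap $r$. The run before this nonce is drawn is then fixed. Suppose that $v$ completes lap $r+1$ and $w$ sends nothing in between. By locality, the header delivered to $v$ is a function of the record, and it contains the nonce. So this happens for at most $2^P$ values of the nonce. A union bound gives probability at most $n^2R2^{P-a}\le\eta$. Outside these cases, every other honest node completes a lap between any two consecutive laps of $v$, which excludes $E_1$.

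For $E_2$, fix $v,w$, a test, and all coins except the test nonce of $v$. Suppose that $w$ holds $0$ and $E_1$ does not occur. The messages sent by $w$ between the drawing and the checking of the nonce belong to this epoch. There are at most $n+1$ of them, and their payloads are zero or empty. By locality, the string checked by $v$ takes at most $2^{P+(n+1)na}$ values. The union bound gives $n^2R2^{P+(n+1)na-b}\le\eta$.

In the absence of $E_1$, all copies are fixed before $\alpha_u$ is drawn, and $Q'_e-Q_e$ is fixed before $\gamma_e$ is drawn. Counting roots gives $\Pr(E_3)\le D^mL/2^f\le\eta$ and $\Pr(E_4)\le n^2d/2^f\le\eta$. This proves the claim.

Outside $E_1\cup E_2$ we have the following property.

\smallskip
\noindent\emph{Agreement.} Whenever an honest node completes a lap, all honest nodes have passed the checks of all earlier laps. They hold the same value for every announcement that ended in an earlier lap, and it is the announcer's value if the announcer is honest.

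\subsection*{Step 2: A two--party simulation}

Let $\Reg$ be the event that all honest nodes complete Stage 1, that $E_1$ has not occurred by then, and that the honest copies of each string agree. It does not depend on the keys used. Fix a set $\mathcal T$ of possible values of the view of $A$ and the honest outputs. Let $\Phi_\xi$ indicate that in $\Exp(\xi)$ the event $\Reg$ holds and this value lies in $\mathcal T$.

Fix $\xi$, a good pair $v<w$, and all coins except $X=Z_{vw}$ and $Y=Z_{wv}$. Put $\Lambda=L_{\beta(v)}$. We show that $\Phi_\xi(X,Y)$ has a protocol as in Lemma \ref{lem:ext} with $M=S+n^2\Lambda$.

Alice simulates everything after $w$ up to and including $v$. Bob simulates everything after $v$ up to and including $w$. When $v$ sends $X$, Bob supplies it to the next agent. When $w$ sends $Y$, Alice does the same. They exchange the following.
\begin{itemize}
\item In each step, their offer types and halting flags, and a stop bit. This takes at most $P$ bits each.
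\item All headers sent by $v$ and $w$, and their payloads after Stage 1. This takes at most $R(na+b)$ bits each.
\item The points $\alpha_u$ held by $v$ and by $w$, and the values of $X$ and $Y$, respectively, that Stage 2 requires at those points. This takes at most $2nf$ bits each.
\item At the end, the honest outputs and the answer. This takes at most $\ell+1$ bits each.
\end{itemize}
Since $K_{vw}$ is replaced by an entry of $\xi$, node $v$ makes no other use of $X$, and $w$ makes no other use of $Y$.

It remains to handle the payloads of Stage 1. Call the copy of the first honest node on the path of a transfer its \emph{reference}. During Stage 1, the parties stop with answer $0$ as soon as the record shows $E_1$, or an honest node takes a copy different from the reference. Until then the laps occur in order, and each nonempty payload sent by $v$ or $w$ is a reference. So it suffices that each party knows the reference whenever one of its nodes takes a copy or one of its agents receives one. Let $i$ be the origin of the transfer.
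\begin{enumerate}[(a)]
\item Suppose $i$ is honest. The string $X$ travels from $v$ only through Bob's part, and $Y$ travels from $w$ only through Alice's part. Every other such string is a fixed coin, known to both.
\item Suppose $i>w$ is corrupt. Neither $X$ nor $Y$ has been sent yet, so both parties can compute the whole run so far.
\item Suppose $v<i<w$ is corrupt. The first honest node on the path, if any, is Bob's. As $X$ has not been sent yet, Alice can compute Bob's entire history by herself. So both know the reference.
\item Suppose $i<v$ is corrupt. The first honest node on the path, if any, is Alice's, and the path reaches Bob's part only through $v$. If $v$ sends the string on, Alice transmits it to Bob.
\end{enumerate}
Only case (d) needs communication. A string $Z_{ij}$ with $i<v$ has length $L_{\beta(i)}\le\Lambda$ if $i<j$, and $DL_{\beta(j)}\le L_{\beta(i)}\le\Lambda$ if $i>j$. There are fewer than $n^2$ such strings. Hence Bob sends at most $S$ bits and Alice at most $S+n^2\Lambda$.

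\subsection*{Step 3: Replacing the keys}

Let $c\in\{0,1\}^N$ be nonzero. Choose a good pair $v<w$ on which $c$ is nonzero, and fix the coins as in Step 2. All other entries of $K$ are then constant, so $(-1)^{\langle c,K\rangle}=\pm\chi(Y(X))$ for a nontrivial character $\chi$. Apply Lemma \ref{lem:ext} with $M/D\le S+\Lambda/4$ and $\Lambda\ge L$, and average over the fixed coins. This gives
$$\big|\E[\Phi_\xi(-1)^{\langle c,K\rangle}]\big|\le2n\,2^{2S-L/4}\le2^{-N}\eta .$$
Now $\Phi_K=\sum_\xi\Phi_\xi\,2^{-N}\sum_c(-1)^{\langle c,K+\xi\rangle}$. Separating the term $c=0$, we obtain
\begin{equation}\label{eq:fourier}
\Big|\E\Phi_K-2^{-N}\sum_\xi\E\Phi_\xi\Big|\le\eta .
\end{equation}
On $\Reg$, the real run is $\Exp(K)$. Outside $\Reg$, the real run and $\Exp(\xi)$ with the same coins are identical unless an honest node completes a lap after Stage 2. By agreement, this requires $E_1\cup E_2\cup E_3$. Let $U$ be uniform on $\{0,1\}^N$ and independent of the coins. Since $\mathcal T$ was arbitrary, (\ref{eq:fourier}) shows that the view of $A$ and the honest outputs in the real run are $4\eta$--close to those in $\Exp(U)$.

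\subsection*{Step 4: The adversary for $\Pi$}

Cut $\Exp(U)$ off at the first occurrence of $E_1$, $E_2$ or $E_4$. This changes it with probability at most $3\eta$. If an honest node now enters Stage 4, the two members of every honest pair have the same pad.

We next show that these pads are uniform. Let $e=\{i,j\}$ be an honest pair. If it is good, the piece $U^e_{ij}$ is used only for its pad. Otherwise, choose an honest $u$ outside the block of $e$. Take any polynomial $\Delta$ of degree at most $d$ with $\Delta(\gamma_e)=0$, and add it to both $U^e_{iu}$ and $U^e_{ju}$. This preserves the distribution of $U$. It changes none of $c_u$, $Q_e(\gamma_e)$, $Q'_e-Q_e$ and the other pads, so it does not change the run through Stage 3. It shifts the pad of $e$ by the nonconstant coefficients of $\Delta$, which are arbitrary. Hence the pads of honest pairs are jointly uniform, even given the coins, the messages and record through Stage 3, and the pads used with corrupt nodes.

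The adversary for $\Pi$ runs this truncated experiment internally, drawing $U$ and all coins except those of $\Pi$. Honest inputs affect the messages only through the values announced by honest nodes in Stage 4, which it produces as follows.
\begin{itemize}
\item A broadcast is copied from $\Pi$.
\item A message to a corrupt node is taken from $\Pi$ and added to the sender's version of the pad.
\item A message to an honest node is replaced by uniform bits.
\end{itemize}
Once all honest nodes have completed the announcements of a round, it submits the corrupt nodes' announced values to $\Pi$, removing the honest recipient's version of the pad from each private message. By agreement these values are well defined, and no honest node has yet spoken in the next round. If the internal run ends early, it sends zeros for the rest of $\Pi$. It outputs the internal view of $A$ and the set $O$ of honest nodes that completed the last lap.

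Because the pads are uniform, this reproduces the truncated experiment exactly. If $O$ is nonempty, all rounds were completed, so the nodes of $O$ have their outputs from $\Pi$. The total error is at most $7\eta<2^{-\lambda}$. \qed

\section*{Appendix B. Proof of Lemma \ref{lem:ext}}

Pad the protocol so that Bob sends exactly $S$ bits and Alice exactly $M$. If Bob's bits are $\tau$, then Alice's bits are a function $\varphi_\tau(Y)$. Let $h_{\tau,\mu}(x)$ indicate that Bob, holding $x$ and hearing $\mu$, sends $\tau$, and that the answer is $1$. Then $\Phi(X,Y)=\sum_\tau h_{\tau,\varphi_\tau(Y)}(X)$. Put
$$W_{\tau,\mu}=2^{-\Lambda}\sum_xh_{\tau,\mu}(x)\chi(Y(x)).$$
The signs $\chi(Y(x))$ are uniform and $D$--wise independent. In the expansion of $\E W_{\tau,\mu}^D$, a tuple $(x_1,\dots,x_D)$ therefore contributes only if it splits into equal pairs. There are at most $(D-1)!!\,2^{\Lambda D/2}$ such tuples, so $\E W_{\tau,\mu}^D\le(D/2^\Lambda)^{D/2}$. By Jensen's inequality,
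$$\E\big|W_{\tau,\varphi_\tau(Y)}\big|\le\Big(\sum_\mu\E W_{\tau,\mu}^D\Big)^{1/D}\le2^{M/D}\sqrt{D/2^\Lambda}.$$
Summing over $\tau$ completes the proof. \qed

\section*{Appendix C. Proofs of Theorems \ref{thm:sum}--\ref{thm:leader}}

Constant factors in the errors are absorbed by increasing $\lambda$.

\emph{Theorem \ref{thm:sum}.} Let $\Pi$ be additive sharing. Each node splits its secret into $n$ shares, uniform subject to their sum, and gives one to each node. Each node then broadcasts the sum of the shares it holds, and outputs the sum of the broadcasts. The shares exchanged between $H$ and $C$ are independent of the honest secrets. Given these shares, the honest broadcasts are uniform subject to their total. That total is $\sum_{i\in H}s_i$ plus a function of these shares. So the view of any adversary for $\Pi$ depends on the honest secrets only through their sum. Apply Theorem \ref{thm:main} to both assignments. \qed

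\emph{Theorem \ref{thm:mpc}.} We use the following result \cite{rb,cddhr}. With private channels, broadcast and $k<n/2$, every circuit has a protocol $\Pi$ of cost polynomial in $n$, $\lambda$ and the circuit size. It is always correct if nobody deviates. For every adversary, the adversary's output and the honest outputs are jointly $2^{-\lambda}$--close to those of an ideal execution with a trusted party.

Pad the messages of $\Pi$ to fixed lengths and apply Theorem \ref{thm:main}, where $m\le3$. Then apply the quoted result to the adversary that outputs $(V,O)$, and erase the outputs outside $O$. \qed

\emph{Theorem \ref{thm:leader}.} A coalition that communicates only through the ring is a $0$--confined adversary: each agent runs the corrupt nodes in its gap and delivers their messages in order. If the cyclic order is known, apply Theorem \ref{thm:mpc} to the sum modulo $n$ of uniform secrets. In the ideal execution the corrupt inputs are independent of the honest ones, so the sum is uniform.

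If the order is unknown, index the header slots by identifier. Neither the laps nor the tests use the order, and neither do the bounds on $E_1$ and $E_2$. Add the following prefix, and increase $R$ accordingly.
\begin{enumerate}[(a)]
\item For one epoch, each node sends its identifier and then forwards. It reads off a cyclic order $\sigma$, and halts if it has not seen every other identifier.
\item The nodes run a test on each bit of $\sigma$, written starting from identifier $1$.
\item Each node $v$ in turn transfers a fresh $b$--bit nonce once around the ring, with distances taken from $\sigma$, and halts unless it returns.
\end{enumerate}
Outside $E_1\cup E_2$, if any honest node gets past (b), then all honest nodes hold the same $\sigma$. Suppose that honest nodes $v,u,w$ lie in this order on the ring, but in the order $v,w,u$ in $\sigma$. In the transfer of $v$, node $w$ then sends its only nonempty payload before $u$ does. Fix all coins except the nonce. By locality, this payload is determined by the record and the headers of $u$ in this epoch. The string returned to $v$ is determined by these data and the headers of $w$. So $v$ passes with probability at most $2^{P+2(n+1)na-b}\le\eta$.

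Thus, except with probability $3\eta$, either no honest node continues past the prefix, or there is a moment when all have just completed it and $\sigma$ orders them correctly. Condition on the run up to that moment. What follows is a run on the ring $\sigma$ against a $0$--confined adversary, because the powers of an agent do not depend on which corrupt nodes lie in its gap. The first case applies. \qed

\section*{Appendix D. Proof of Theorem \ref{thm:lower}}

Let the link enter $v$. Its agent posts each message before delivering it. The agent after $v$ then knows the ordered transcript $Z$ of the two--party interaction between $v$ and the rest. Pick $w\ne v$, let $s_v=x$ and $s_w=y$ with $x,y\in\{0,1\}$, and set the other secrets to zero.

We use the cut--and--paste argument of \cite{bjks}. The law of $Z$ factors as $P_{xy}(z)=p_x(z)r_y(z)$. Write $\rho(P,P')=\sum_z\sqrt{P(z)P'(z)}$. For fixed $x$, the output of $v$ can be sampled from $Z$ without knowing $y$, and it reveals $y$ with error at most $\delta$. Processing cannot decrease $\rho$, so $\rho(P_{x0},P_{x1})\le2\sqrt\delta$. Hence
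\begin{align*}
\rho(P_{01},P_{10})&=\sum_z\sqrt{p_0p_1r_0r_1}\\
&\le\sum_z\frac{p_0+p_1}{2}\sqrt{r_0r_1}\le2\sqrt\delta .
\end{align*}
The total variation distance is at least $1-\rho$. \qed

\section*{Appendix E. Proof of Theorem \ref{thm:graph}}

For (ii), corrupt a connected vertex cut of size at most $k$, and pick $v,w$ in different components of the rest. One agent sees all traffic between the component of $v$ and the other nodes. The calculation of Appendix D applies to this transcript.

For (i), we adapt CRP. The clock replaces the headers and makes $E_1$ unnecessary. Honest nodes ignore unscheduled messages and read missing or malformed ones as zeros. With $R$ rounds there are at most $2^P$ records, where now $P=O(n^2(R+B))$.

\emph{Routes.} A route $(v,w,p,p')$ consists of nodes $v\ne w$ and simple paths $p$ from $v$ to $w$ and $p'$ from $w$ to $v$. It is \emph{split} if $v,w$ are honest, the interior of $p$ is corrupt, and the single agent that controls $p$ controls no link of $p'$. Reversing both paths gives a split route from $w$ to $v$.

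Every partition of $H$ into two nonempty parts is crossed by a split route. Indeed, let $p$ be a shortest path between the parts. If its agent holds a component of $G[C]$, that component is not a vertex cut. If its agent holds a single link, that link is not a bridge, since $n\ge3$ and $G$ has no cut vertex. In both cases $p'$ exists.

\emph{Announcements.} A test now treats all routes in turn. If $v$ holds $1$, it sends a fresh $b$--bit nonce along $p$, and halts unless the nonce comes back along $p'$. Node $w$ sends it back only if $w$ holds $1$. Suppose that the route is split and $w$ holds $0$ or has halted. Then, with the other coins fixed, what arrives along $p'$ is a function of the record. So $v$ passes with probability at most $2^{P-b}$. Take $b=P+\lceil\log(R/\eta)\rceil$, and let $E_2$ be the event that this ever happens.

Outside $E_2$, a test on unequal honest bits makes some honest node halt. Follow every such test, and every check of Stages 2 and 3, by $n$ tests in which all active nodes hold $1$. If some honest nodes have halted and others have not, each of these tests halts another one. So an honest node survives them only if no honest node had halted before they began. A bit is announced by sending it along a spanning tree and testing it. Agreement then holds whenever an honest node starts an announcement or gives an output, which is all that Steps 3 and 4 need. In Step 4, a round now counts as completed when some honest node survives its last test.

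\emph{Keys.} In Stage 1, treat the pairs $v<w$ one after another. For each route from $v$ to $w$, node $v$ transfers a uniform point $X\in\GF(2^{\Lambda_{vw}})$ along $p$, and $w$ transfers a uniform polynomial $Y$ of degree less than $D$ along $p'$. The key $K_{vw}$ is the sum over these routes of the first $\kappa$ bits of $Y(X)$. Stage 2 checks all these strings as before. Call an honest pair good if it has a split route. The good pairs form a connected graph on $H$.

For Step 2, fix a split route of a good pair, and all coins except its $X$ and $Y$. Bob simulates only the agent of $p$, and Alice simulates everything else. The transfers of earlier pairs are known to both. The other transfers of this pair carry fixed strings, and $Y$ avoids Bob's agent. So for the transfers of this pair, each party only reports whether its agents deliver the correct strings, and they answer $0$ if not. They exchange the record and all later traffic on the links of Bob's agent, and Bob supplies the values of $X$ needed in Stage 2. They finish as before.

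Each party sends at most some number $S_{vw}$ of bits, which depends on the string lengths of later pairs only. Choose the lengths backwards, by $\Lambda_{vw}=4(2S_{vw}+n^2\kappa+n+\lambda+3)$. Then Step 3 applies unchanged. For a fixed graph all lengths are polynomial in $f$, so a large $f$ gives $\Pr(E_3),\Pr(E_4)\le\eta$.

\emph{Pads.} Enlarge $\kappa$ so that each key has a separate piece for every pair $e=\{i,j\}$ and every simple path from $i$ to $j$ in the complete graph on the nodes. Each interior node of such a path announces the sum of its two pieces. Node $i$ takes $Q_e$ to be the sum of the first pieces of all these paths. Node $j$ takes $Q'_e$ to be the sum of the last pieces and the announcements. They compare at $\gamma_e$ as before. If $i,j$ are honest, one of the paths consists of good pairs. Adding $\Delta$ with $\Delta(\gamma_e)=0$ to all its pieces changes no announcement and shifts the pad arbitrarily. Step 4 therefore applies, which completes the proof. \qed

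\end{document}
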